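# A Short Proof for Learning Nondeterministic Real-Time Automata

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained analysis of NRTALearning, the algorithm of An, Zhan, Zhan and Zhang that learns the canonical residual real-time automaton of a real-time language. First, we observe that all locations of a hypothesis sample the same delays. Then we show that each counterexample brings a new timed action, refutes an inclusion between residuals, or forces a promotion in the observation table. Each kind of event has a direct bound. This proves correctness and termination for every teacher. The published query bounds are false as literally stated, as we show by two examples. With two small amendments to the algorithm, our proof gives both bounds and lowers the number of equivalence queries from $O(n^2+m\kappa n)$ to $O(n^2+m\kappa)$.

Additional Key Words and Phrases: active learning, residual automata, real-time languages, query complexity

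## 1 INTRODUCTION

Model learning recovers an automaton from the observable behaviour of a system. In Angluin's framework [2], a learner may ask a teacher whether a word belongs to the target language and whether a hypothesis is correct. A wrong hypothesis is answered with a counterexample. The algorithm NL$^*$ of Bollig et al. [3] uses these queries to learn canonical residual automata [5], which can be exponentially smaller than minimal deterministic automata.

An et al. [1] carried this approach over to real-time automata [6]. Let $n$ be the size of the minimal deterministic automaton for the target, $m$ the alphabet size, $\kappa$ the largest guard constant (unknown to the learner), and $h$ the largest counterexample length. Their main result [1, Theorems 5.16 and 5.17] says that NRTALearning terminates with the canonical residual real-time automaton, and that it uses

$$O(B)\text{ equivalence queries and }O(nh^2B^2)\text{ membership queries},\qquad B=n^2+m\kappa n. \tag{1}$$

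Their proof compares the runs of the hypothesis with those of an auxiliary finite automaton and takes canonicity from [3]. It then adapts, in outline, the termination measure of [3]. This measure has four components, two of which can both rise and fall. The argument follows it through the table operations, compares consecutive hypotheses, and counts guard refinements row by row.

Our proof needs neither comparison and no such measure. The contributions are as follows.

- A one-line description of the hypothesis, which also shows that the distinctness condition of [1] is redundant (Lemma 4.1).
- A direct progress argument. One induction gives both the agreement of the hypothesis with the table and the effect of a counterexample (Lemmas 4.3 and 4.6). One count handles both loops of the algorithm (Lemma 4.5).
- Correctness and termination of NRTALearning (Theorem 4.7), and query bounds that imply (1) after two amendments (Theorem 4.8). Without amendment, both bounds in (1) fail (Section 5).

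*Related work.* The closest arguments are those of [1] and [3]. Lemma 4.3 extends [3, Lemma 2] to words outside the table, and Lemma 4.4 condenses the canonicity argument of [3]. Rows, prime rows and inclusions already occur in the measure of [3]; we change how they are counted. The pattern of Lemma 4.6, that a counterexample must spoil the table, comes from deterministic learning [2, 11]. Ganty et al. [8] describe NL$^*$ as the refinement of a quasiorder, a view we share. Chubachi et al. [4] learn residual symbolic automata with a related analysis of counterexamples. They use $O(n^4\mathcal E)$ equivalence queries, where $\mathcal E$ is the cost of learning one predicate. Drews and D'Antoni [7] make explicit that the cost of learning guards depends on the counterexamples. A single sample alphabet is maintained by Irie et al. [9] for symbolic Mealy automata, and by Kinoshita and Waga [10] for alternating real-time automata, where the query bound is exponential. Our amendment (A1) is the form of evidence-closedness used in [10].

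*Organization.* Section 2 fixes notation and Section 3 states the algorithm. Section 4 contains the whole proof, which uses no external result. Section 5 gives examples marking the limits of the published statement, and Section 6 concludes.

## 2 PRELIMINARIES

Let $\Sigma$ be an alphabet of size $m$. A *timed action* is an element $(\sigma,\tau)$ of $\Xi=\Sigma\times\mathbb R_{\ge0}$, and $\tau$ is its *delay*. Words are elements of $\Xi^*$.

**Definition 2.1 (Real-time automata).** A *real-time automaton* (RTA) has finitely many locations, some initial and some accepting, and finitely many transitions $(q,\sigma,I,q')$. The *guard* $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$. The transition allows the move $q\xrightarrow{(\sigma,\tau)}q'$ for every $\tau\in I$. We write $\mathcal L_q$ for the set of words that can lead from $q$ to an accepting location. The automaton recognizes the union of $\mathcal L_q$ over its initial locations.

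As in [1], we identify automata that differ only in how guards are cut into adjacent intervals.

Fix $\theta\in(0,1)$. The *normalization* of a delay $\tau$ is $\bar\tau=\tau$ if $\tau\in\mathbb N$, and $\bar\tau=\lfloor\tau\rfloor+\theta$ otherwise. No guard separates $\tau$ from $\bar\tau$, so a counterexample remains one when its delays are normalized.

The target $\mathcal L$ is recognized by an RTA whose finite endpoints are at most an integer $\kappa\ge1$. Hence $\mathcal L$ does not distinguish delays above $\kappa$. Its *residuals* are the languages $u^{-1}\mathcal L=\{v\mid uv\in\mathcal L\}$, and from now on $n$ denotes their number. The residual $u^{-1}\mathcal L$ depends only on the set of locations reached by $u$. So $n$ is finite, and it is at most the size of any complete deterministic RTA for $\mathcal L$.

A member of a finite family of sets is *composed* if it is the union of one or more strictly smaller members, and *prime* otherwise. By induction, every member is the union of one or more prime members.

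**Definition 2.2 (Canonical residual real-time automaton).** The locations of the *canonical residual RTA* (CRRTA) of $\mathcal L$ are the prime residuals. A location $X$ is initial iff $X\subseteq\mathcal L$, and accepting iff $\epsilon\in X$. For $x\in\Xi$, there is a move $X\xrightarrow{x}Y$ iff $Y\subseteq x^{-1}X$.

The empty set counts as prime here, as it does in the examples of [1], where it gives a sink location. Deleting the sink gives the CRRTA under the opposite convention.

## 3 THE LEARNING ALGORITHM

### 3.1 Observation table and readiness conditions

A *table* $\mathcal T=(S,U,E)$ consists of finite sets of words such that $S\subseteq U$, $U$ is prefix-closed, $E$ is suffix-closed, and $\epsilon\in U\cap E$. The set $U$ is $S\cup R$ in [1]. For $u\in U$, membership queries determine

$$row(u)=u^{-1}\mathcal L\cap E.$$

We write $u\preceq v$ if $row(u)\subseteq row(v)$. Primality of rows refers to the family of all rows of the table.

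A table is *prepared* if it meets the following five conditions, each listed with its repair.

- **Reduced.** The words of $S$ have prime, pairwise different rows. To repair, *demote* a word with a composed row: remove it from $S$ and keep it in $U$.
- **Closed.** Every row is the union of one or more rows of $S$. Equivalently, every prime row is a row of $S$. To repair, *promote* a word $r\in U$ whose row is prime and missing from $S$: add $r$ to $S$ and all words $r(\sigma,0)$ to $U$.
- **Consistent.** If $u\preceq v$, $a\in\Xi$ and $ua,va\in U$, then $ua\preceq va$. To repair, add $ae$ to $E$ for some $e\in row(ua)\setminus row(va)$.
- **Evidence-closed.** $SE\subseteq U$. To repair, add a missing word and its prefixes to $U$.
- **Distinct.** If $s\in S$, $s\preceq u$, $a\in\Xi$ and $ua\in U$, then $sa\in U$. To repair, add $sa$ to $U$.

Different rows stay different as $E$ grows, so the rows of $S$ are always pairwise different.

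The text of [1] leaves open which violating word to promote. We take one with a prime row, as NL$^*$ does. Some rule is needed, since a word with a composed row could be promoted and demoted forever.

### 3.2 Hypothesis construction and counterexample processing

The hypothesis $\mathcal H$ of a prepared table has location set $S$. A location $s$ is initial if $s\preceq\epsilon$, and accepting if $s\in\mathcal L$. Draw an edge $(s,a,t)$ whenever some $ua\in U$ satisfies $row(u)=row(s)$ and $t\preceq ua$. For each $s$ and $\sigma$, let $\tau_0<\dots<\tau_k$ be the delays on the $\sigma$-edges leaving $s$, and put $\tau_{k+1}=\infty$. An edge with delay $\tau_i$ becomes a transition with guard

$$\{\tau\mid\tau_i\le\bar\tau<\tau_{i+1}\}.$$

This formula combines the four cases of the partition function in [1].

**Algorithm 1: NRTALearning [1].**

1. Set $S=E=\{\epsilon\}$ and $U=\{\epsilon\}\cup(\Sigma\times\{0\})$.
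2. Apply repairs, in any order, until the table is prepared.
3. Submit $\mathcal H$ to the teacher. If it is correct, return it.
4. Let $w$ be the normalized counterexample. Add its prefixes to $U$ and its suffixes to $E$, and go to step 2.

Let $A$ consist of $\Sigma\times\{0\}$ and all timed actions of the counterexamples added so far. No repair introduces any other timed action, so $U\cup E\subseteq A^*$ at all times.

The *amended algorithm* differs from Algorithm 1 in two places. Neither requires knowledge of $\kappa$.

- **(A1)** Evidence-closedness is replaced by $SA\subseteq U$, which is repaired by adding a missing word.
- **(A2)** Let $w^{[k]}$ result from $w$ by replacing each delay $\tau$ with $\min(\tau,k+\theta)$. In step 4, test $w^{[0]},w^{[1]},\dots$ with one membership query each, and use the first counterexample among them in place of $w$. One exists because $w^{[k]}=w$ for large $k$.

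## 4 CORRECTNESS AND COMPLEXITY ANALYSIS

All lemmas in this section hold for both Algorithm 1 and the amended algorithm.

### 4.1 The hypothesis of a prepared table

Define the *rounding* $\pi:\Xi\to A$ by $\pi(\sigma,\tau)=(\sigma,d)$, where $d$ is the largest delay with $d\le\bar\tau$ and $(\sigma,d)\in A$. It fixes every element of $A$.

**Lemma 4.1.** *In a prepared table, $SA\subseteq U$, and the moves of $\mathcal H$ are given by*

$$s\xrightarrow{x}t\iff t\preceq s\,\pi(x).$$

*Moreover, every word has a run from an initial location.*

*Proof.* Under (A1) the inclusion holds by definition. In Algorithm 1, the words $s(\sigma,0)$ are added when $s$ enters $S$. Any other $a\in A$ begins a suffix $ae\in E$ of a counterexample. Hence $sae\in U$, and so $sa\in U$.

Consistency now gives $row(ua)=row(sa)$ whenever $ua\in U$ and $row(u)=row(s)$. Thus the edges are exactly the $(s,a,t)$ with $a\in A$ and $t\preceq sa$. By closedness there is an initial location, and an edge for every $s\in S$ and $a\in A$. Every location therefore cuts its guards at the same delays, namely those of $A$. □

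**Definition 4.2 (Exact actions and good words).** Fix a prepared table. A timed action $x$ is *exact* if $uxv\in\mathcal L\iff u\,\pi(x)\,v\in\mathcal L$ for all words $u,v$. A word $e$ is *good* if, for every $u\in U$,

$$ue\in\mathcal L\iff se\in\mathcal L\text{ for some }s\in S\text{ with }s\preceq u.$$

**Lemma 4.3.** *Suppose that all actions of $w$ are exact and all suffixes of $w$ are good. Then $w\in\mathcal L_s\iff sw\in\mathcal L$ for every $s\in S$, and $\mathcal H$ classifies $w$ correctly.*

*Proof.* We use induction on $|w|$. For $w=\epsilon$, the first claim is the definition of the accepting locations. For $w=xe$, with $t$ ranging over $S$,

$$\begin{aligned}
xe\in\mathcal L_s
&\iff e\in\mathcal L_t\text{ for some }t\preceq s\,\pi(x)&&\text{(Lemma 4.1)}\\
&\iff te\in\mathcal L\text{ for some }t\preceq s\,\pi(x)&&\text{(induction)}\\
&\iff s\,\pi(x)\,e\in\mathcal L&&(e\text{ is good})\\
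&\iff sxe\in\mathcal L&&(x\text{ is exact}).
\end{aligned}$$

So $\mathcal H$ accepts $w$ iff $sw\in\mathcal L$ for some $s\in S$ with $s\preceq\epsilon$. Since $w$ is good, this holds iff $w\in\mathcal L$. □

Actions in $A$ are exact, and words in $E$ are good by closedness. Since $E$ is suffix-closed, the lemma gives

$$\mathcal L_s\cap E=row(s)\qquad\text{for all }s\in S. \tag{2}$$

**Lemma 4.4.** *If $\mathcal H$ recognizes $\mathcal L$, then $s\mapsto s^{-1}\mathcal L$ is an isomorphism from $\mathcal H$ to the CRRTA of $\mathcal L$.*

*Proof.* Let $D(w)\ne\emptyset$ be the set of locations reached by $w$. Then

$$w^{-1}\mathcal L=\bigcup_{t\in D(w)}\mathcal L_t. \tag{3}$$

The rows of $S$ are prime and pairwise different. Intersecting with $E$ and using (2), we therefore get, for $s\in S$ and nonempty $D\subseteq S$,

$$s^{-1}\mathcal L=\bigcup_{t\in D}\mathcal L_t\ \Longrightarrow\ s\in D. \tag{4}$$

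*Languages.* Let $s\in S$. By (3) and (4), $s\in D(s)$, so $\mathcal L_s\subseteq s^{-1}\mathcal L$. For the converse, note that $t\in D(u)$ implies $t\preceq u$ for all $u\in U$. This is clear for $u=\epsilon$. Inductively, if $ua\in U$, $q\in D(u)$ and $q\xrightarrow{a}t$, then $t\preceq qa\preceq ua$ by consistency. Thus every $t\in D(s)$ satisfies $t\preceq s$. By consistency and Lemma 4.1, $s$ can then make every move that $t$ can, and $s$ is accepting if $t$ is. Hence $\mathcal L_t\subseteq\mathcal L_s$, and (3) gives $\mathcal L_s=s^{-1}\mathcal L$.

*Locations.* The residuals $\mathcal L_s$ are pairwise different by (2), and they include every prime residual by (3). Suppose $\mathcal L_s=\bigcup_i w_i^{-1}\mathcal L$. Then (3) and (4) put $s$ in some $D(w_i)$, so $\mathcal L_s\subseteq w_i^{-1}\mathcal L$. Hence $\mathcal L_s$ is prime.

*Moves.* A move $s\xrightarrow{x}t$ implies $\mathcal L_t\subseteq x^{-1}\mathcal L_s$. Conversely, assume this inclusion. Since $\mathcal H$ treats $x$ and $\pi(x)$ alike, its right side equals $(s\,\pi(x))^{-1}\mathcal L$. Intersecting with $E$ gives $t\preceq s\,\pi(x)$, so the move exists. In the same way, $s$ is initial iff $\mathcal L_s\subseteq\mathcal L$. Finally, $s$ is accepting iff $\epsilon\in\mathcal L_s$. □

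### 4.2 Progress between equivalence queries

An extension of $E$ to $E'$ is a *refutation* if $X\cap E\subseteq Y$ and $X\cap E'\not\subseteq Y$ for some residuals $X,Y$. In particular, a refutation occurs whenever a relation $u\preceq v$ ceases to hold.

**Lemma 4.5.** *An execution contains at most $n(n-1)$ refutations and at most $n(n+1)/2$ promotions. Step 2 always terminates.*

*Proof.* Since $E$ only grows, each ordered pair of different residuals is refuted at most once.

The number $\ell$ of different rows never decreases and is at most $n$. We claim that *a word with a prime row keeps a prime row while $\ell$ is unchanged.* Indeed, take an earlier table $(S,U,E)$ and a later one with the same $\ell$. Different rows stay different, so the words of $U$ exhibit all $\ell$ rows of the later table. Intersection with $E$ is therefore a bijection from the later rows to the earlier ones. It preserves unions, so it sends composed rows to composed rows. This proves the claim.

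Consequently, a word promoted when there are $\ell$ rows stays in $S$ as long as there are $\ell$ rows. Each promotion uses a row missing from $S$, so at most $\ell$ promotions occur at this value of $\ell$. Summing over $\ell\le n$ gives the bound.

Every consistency repair is a refutation, and demotions exceed promotions by at most one. So $S$ and $E$ change finitely often in step 2. While they are fixed, each repair adds a new word to $U$ from a finite set, consisting of $SA$ and the prefixes of $SE$. □

**Lemma 4.6.** *Suppose that all actions of the counterexample $w$ added in step 4 are exact for the table that produced $\mathcal H$. Then a refutation or a promotion occurs before the next equivalence query.*

*Proof.* Let $\mathcal T=(S,U,E)$ be that table and let $\mathcal T'=(S',U',E')$ be the next prepared one. Suppose neither event occurs. Then $S'\subseteq S$, and both tables define the same relation $\preceq$ on $U$.

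Let $u\in U$ and let $e$ be a suffix of $w$, so that $e\in E'$. If $ue\in\mathcal L$, closedness of $\mathcal T'$ gives $s\in S'\subseteq S$ with $s\preceq u$ and $se\in\mathcal L$. Conversely, if $s\in S$, $s\preceq u$ and $se\in\mathcal L$, then $ue\in\mathcal L$, because $s\preceq u$ still holds in $\mathcal T'$. Thus every suffix of $w$ is good for $\mathcal T$. By Lemma 4.3, $w$ is not a counterexample, a contradiction. □

### 4.3 Termination and query bounds

**Theorem 4.7 (Correctness and termination).** *For every teacher, Algorithm 1 terminates and returns the CRRTA of $\mathcal L$. So does the amended algorithm.*

*Proof.* By Lemmas 4.5 and 4.6, all but finitely many counterexamples contain an inexact action. Such an action is normalized and new to $A$. Fix $\sigma\in\Sigma$. There are finitely many normalized delays up to $\kappa$. Once $A$ contains some $(\sigma,d)$ with $d>\kappa$, every normalized $(\sigma,\tau)$ with $\tau\ge d$ is exact, since it is rounded to a delay above $\kappa$. Only finitely many normalized delays lie below $d$. Hence there are finitely many counterexamples, and Lemma 4.4 identifies the output. □

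For $K\in\mathbb N$, put $N_K=2n^2+m(2K+1)$. Let $h\ge1$ bound the lengths of the counterexamples.

**Theorem 4.8 (Complexity).**

1. *If all counterexample delays are below $K+1$, Algorithm 1 makes at most $N_K$ equivalence queries and $O(n^2h^3N_K^3)$ membership queries.*
2. *For every teacher, the amended algorithm makes at most $N_\kappa=O(n^2+m\kappa)$ equivalence queries and $O\big(hN_\kappa(hN_\kappa+n^2m\kappa)\big)$ membership queries. In particular, it satisfies* (1).

*Proof.* Consider either algorithm, and suppose that all counterexamples added to the table have delays below $K+1$. Then $A$ gains at most $m(2K+1)$ actions. By Lemmas 4.5 and 4.6, the number of equivalence queries is at most

$$1+n(n-1)+\tfrac12n(n+1)+m(2K+1)\le N_K.$$

Columns come from counterexamples and consistency repairs, so

$$|E|\le1+hN_K+n(n-1)=O(hN_K).$$

Only $O(n^2)$ words ever belong to $S$. Every nonempty word of $U$ is a prefix of a counterexample, or has the form $sp$ with $s$ one of these words. Here $p\in A$ or, in Algorithm 1 only, $p$ is a prefix of a word of $E$. Filling the table takes at most $|U||E|$ queries.

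*Part 1.* As $E$ is suffix-closed, each of its words has length below $|E|$. So there are at most $|E|^2$ prefixes of words of $E$. Hence $|U|=O(n^2h^2N_K^2)$, which gives the bound.

*Part 2.* We show by induction that all delays in $A$ are at most $\kappa+\theta$. While this holds, $\mathcal H$ does not distinguish delays above $\kappa$, by Lemma 4.1. Neither does $\mathcal L$. So $w^{[\kappa]}$ is a counterexample, and (A2) stops at some $k\le\kappa$, which preserves the property.

We may therefore take $K=\kappa$, and $|U|=O(hN_\kappa+n^2m\kappa)$. The tests in (A2) add at most $(\kappa+1)N_\kappa$ queries, which is within the stated bound. Finally, $N_\kappa=O(B)$ and $n^2m\kappa\le nB$ give (1). □

## 5 EXAMPLES

The first two examples show that neither bound in (1) holds for Algorithm 1 against an arbitrary teacher.

**Example 5.1 (Large delays).** Let $\Sigma=\{\sigma\}$, and let $\mathcal L$ consist of the one-letter words $(\sigma,\tau)$ with $\tau\ge1$. Then $n=3$ and $m=\kappa=1$. Let $j\ge1$ be an integer. As long as $A$ has no delay in $(0,j]$, the hypothesis treats $(\sigma,j)$ and $(\sigma,0)$ alike, so it errs on one of them.

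The teacher starts with an arbitrary $j=J$, returns the misclassified word, and decreases $j$ by one after returning $(\sigma,j)$. This forces at least $J$ equivalence queries with $h=1$. So no function of $n,m,\kappa,h$ bounds their number. Amendment (A2) removes this behaviour.

**Example 5.2 (Long counterexamples).** Let $m=3$, and let $a,b,c$ be the three timed actions with delay $0$. Let $\mathcal L$ consist of all words of length at least two, so $n=3$. The first hypothesis accepts nothing, and the teacher returns $a^kb^kc^k$. The three residuals now have three different rows, which form a chain and are all prime. Every word is then good and every action is exact, so the second hypothesis is correct and $h=3k$.

For $s\in S$ and $1\le i,j,l\le k$, evidence-closedness puts $sa^ib^j$ in $U$, and $c^l\in E$. The learner thus queries the $k^3$ different words $sa^ib^jc^l$. This is $\Omega(h^3)$, whereas (1) allows $O(h^2)$. Amendment (A1) removes this behaviour.

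An et al. also describe an optional shortcut based on [12]. It decomposes the counterexample as $uxv$ and adds only the suffixes of $v$ to $E$. We have left it out because, with the five original conditions, it can destroy canonicity.

**Example 5.3 (The shortcut).** Let $\Sigma=\{\sigma\}$ and $x_i=(\sigma,i)$. Let $\mathcal L$ consist of the nonempty words whose last delay is at least $1$. The first hypothesis accepts nothing, and the teacher returns $x_1$. The shortcut, applied as in the running example of [1], adds no column. One promotion then gives the prepared table

$$S=\{\epsilon,x_1\},\qquad U=\{\epsilon,x_0,x_1,x_1x_0\},\qquad E=\{\epsilon\}.$$

Both locations move to $\epsilon$ on every action. The only other transition leads from $\epsilon$ to $x_1$, with guard $[1,\infty)$. This hypothesis recognizes $\mathcal L$ and is returned. However, the word $x_1$ lies in every residual and is not accepted from the location $x_1$. So the language of that location is not a residual.

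## 6 CONCLUSION AND DISCUSSION

We proved that NRTALearning returns the canonical residual real-time automaton, and that two small amendments give it the published query bounds, with improvements. The count rests on two facts: a refuted inclusion stays refuted, and a prime row stays prime until the number of rows grows.

Delays enter the lemmas only through the rounding $\pi$. For a fixed finite alphabet with $\pi$ the identity, the same lemmas show that a canonical residual finite automaton is learned with at most $2n^2$ equivalence queries. We have not determined whether the quadratic term is necessary for this algorithm.
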